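# The Most Stable Unconstrained Quadratic Problems of Boolean Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which non-trivial unconstrained quadratic Boolean problems have the largest stability radius relative to the norm of their data. All coefficients may be perturbed, and perturbations are measured in Hölder's norm $l_p$ with fixed $1<p<\infty$. For the single-criterion maximum cut problem with $n\ge3$ vertices and $p\le2$, the extremal instances are exactly the equally weighted triangles, up to switching. The Euclidean maximum equals $2/\sqrt{n+1}$. For $p>2$, a complete graph with equal negative weights is asymptotically extremal. For the single-criterion problem in 0–1 variables and all sufficiently large $n$, the extremal matrix is a star, unique up to scaling and renumbering, and the Euclidean maximum is asymptotic to $(2/n)^{1/4}$. In 0–1 variables, any fixed number of criteria gives the same order in $n$. With the $l_\infty$ norm in the criterion space, a number of criteria at least proportional to $n$ is necessary and sufficient to keep the largest relative radius away from zero.

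**Keywords:** Boolean programming, quadratic problem, maximum cut, Pareto set, stability radius, Hölder's norms, extremal instance

## 1 Introduction

The stability radius of a discrete optimization problem measures how far its coefficients can move before a new optimal or efficient solution appears. Formulae and bounds for various radii of a given instance are known for linear criteria [1, 2], for quadratic criteria [3, 4] and for the multicriteria maximum cut problem [5, 6]. Recent work gives probabilistic lower bounds for linear objectives with noisy coefficients [7]. Related notions include the preservation of energy order in Ising models [8] and the multiplicative stability of cuts [9].

Emelichev and Nikulin [3] showed that the radius of a quadratic Boolean problem never exceeds the norm of any of its criterion matrices. This raises a question that we have not found in the literature: how close to that limit can an unconstrained problem come, and which problem comes closest? We identify the extremal single-criterion instances of the maximum cut problem for $1<p\le2$ and every $n\ge3$ (Theorem 1), and of the 0–1 problem for $1<p<\infty$ and large $n$ (Theorem 3). The second result rests on a bound valid for any number of criteria (Theorem 2). For a fixed number of criteria with comparable norms, it improves the norm bound of [3] on the unconstrained cube by a power of $n$.

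## 2 Problem formulation and basic definitions

Put $N_m=\{1,\dots,m\}$, and let $A=[a_{ijk}]\in\mathbf R^{n\times n\times m}$ consist of matrices $A_k\in\mathbf R^{n\times n}$, $k\in N_m$. The criteria
$$f_k(x)=x^TA_kx\to\min_{x\in X},\qquad k\in N_m,$$
define the problem $Z_m(A)$. A solution $y$ *dominates* $x$ if $f_k(y)\le f_k(x)$ for all $k$, with at least one strict inequality. The undominated, or *efficient*, solutions form the *Pareto set* $P=P_m(A)$. The problem is *non-trivial* if $P\ne X$. For $m=1$ we omit the index $k$, and $P$ is the set of optimal solutions.

We study two forms of the unconstrained problem.

- In the *Boolean form*, $X=\{0,1\}^n$.
- In the *cut form*, $X=\{-1,1\}^n$ and $m=1$. For symmetric $A$ this is the maximum cut problem on the complete graph with real edge weights $a_{ij}$.

As optimization problems, the scalar Boolean form with $n$ variables and the cut form with $n+1$ variables are equivalent (see [10]). In the cut form, changing the signs of some variables, and of the corresponding rows and columns of $A$, is called *switching*.

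Let $\|A_k\|_p$ be the $l_p$ norm of the vector of all elements of $A_k$, and put
$$\|A\|_{pq}=\big\|(\|A_1\|_p,\dots,\|A_m\|_p)\big\|_q .$$
Unless stated otherwise,
$$1<p<\infty,\qquad 1\le q\le\infty,\qquad \frac1p+\frac1r=1,\qquad \theta=\frac1{pr}.$$
As in [3], the *stability radius* of a non-trivial problem is
$$\rho(A)=\inf\{\|B\|_{pq}:\ P_m(A+B)\not\subseteq P_m(A)\}.$$
All elements may be perturbed, including those equal to zero.

We call $\rho(A)/\|A\|_{pq}$ the *relative radius*. Its supremum over non-trivial problems is denoted by $\Lambda_m(n,p,q)$ in the Boolean form, shortened to $\Lambda(n,p)$ for $m=1$, and by $\Gamma(n,p)$ in the cut form. A matrix attaining the supremum is *extremal*.

The bound $\rho(A)\le\min_k\|A_k\|_p$ of [3] gives $\Lambda(n,p)\le1$. For linear criteria with linear perturbations, the value 1 is attained in every dimension by $f(x)=x_1$. We shall see that quadratic problems behave differently.

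An index $i$ is *essential* if some $x\in P$ and $z\notin P$ differ only in coordinate $i$. Let $R$ be the set of essential indices, and put $s=|R|$ and $L=N_n\setminus R$. Membership in $P$ depends only on the coordinates in $R$. In a non-trivial problem, $s\ge1$.

For $m=1$ and $z\notin P$, put
$$h(z)=f(z)-\min_{x\in X}f(x),\qquad d(z)=\min_y\|zz^T-\mathbb E\,yy^T\|_r ,$$
where the last minimum is over all random vectors $y$ with values in $P$. Since $h(z)=\langle A,zz^T-\mathbb E\,yy^T\rangle>0$, we have $d(z)>0$.

The first lemma is a standard consequence of duality. It identifies the radius with the modulus of a weak sharp minimum [11]. For a unique optimum, see [1, 3, 7].

**Lemma 1.** *For a non-trivial scalar problem in either form and any $p\in[1,\infty]$,*
$$\rho(A)=\min_{z\notin P}\frac{h(z)}{d(z)}.\tag{1}$$

**Proof.** The problem with matrix $A+B$ has an optimum outside $P$ if and only if some $z\notin P$ is at least as good as every $y\in P$. This means that
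$$\min_{y\in P}\langle B,yy^T-zz^T\rangle\ge h(z).$$
By the minimax theorem, the maximum of the left-hand side over $\|B\|_p\le\varepsilon$ equals $\varepsilon d(z)$. ∎

**Lemma 2.** *The suprema $\Lambda(n,p)$ and $\Gamma(n,p)$, $n\ge2$, are attained. An extremal matrix is symmetric and is determined by its optimal set up to a positive factor. In the Boolean form it is invariant under permutations of $L$. In the cut form its diagonal and its rows with indices in $L$ are zero.*

**Proof.** Fix one of the finitely many optimal sets $P\ne X$. The function $d$ depends only on $P$. By (1), the matrices with optimal set $P$ and radius at least 1 are those for which $f$ is constant on $P$ and exceeds that constant by at least $d(z)$ at every $z\notin P$. They form a non-empty closed convex set that does not contain zero.

The radius is positively homogeneous, so maximizing the relative radius for this $P$ amounts to finding an element of least norm in this set. Such an element exists, and it is unique because the $l_p$ norm is strictly convex. It is therefore fixed by every map of the set into itself that does not increase the norm. Transposition and permutations of $L$ are such maps. In the cut form, so are the deletion of the diagonal and the switching of a variable in $L$. ∎

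## 3 Extremal instances of the maximum cut problem

By a *triangle* we mean a symmetric matrix that assigns the same positive weight to the three edges joining three vertices and is zero elsewhere, or any switching of such a matrix. These matrices correspond to the triangle inequalities of the cut polytope [10].

**Theorem 1.** *(i) If $1<p\le2$ and $n\ge3$, then*
$$\Gamma(n,p)=\Big(1+\frac{n-3}{2^r}\Big)^{-1/r},$$
*and the extremal matrices are exactly the triangles.*

*(ii) If $2<p<\infty$ is fixed, then $\Gamma(n,p)\sim(2/n)^{1/p}$ as $n\to\infty$. The complete graph with all weights $-1$ has relative radius exactly $(2/n)^{1/p}$.*

**Proof.** First, we derive an inequality valid for all $1<p<\infty$. Let $A$ be extremal. By Lemma 2, it is symmetric, has zero diagonal and vanishes outside $R\times R$. In particular $s\ge2$.

Choose $i\in R$ whose row has $l_p$ norm $\alpha\le s^{-1/p}\|A\|_p$. Take $x\in P$ and $z\notin P$ differing only in coordinate $i$. Switching preserves both the norm and the radius, so we may assume $z=(1,\dots,1)^T$. Put
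$$J=R\setminus\{i\},\qquad w_j=a_{ij},\qquad D=\sum_{j\in J}w_j .$$
Then $h(z)=4D>0$ and $D\le(s-1)^{1/r}\alpha$.

Let the random vector $y\in P$ attain $d(z)$, and put $e_{jl}=1-\mathbb E\,y_jy_l\ge0$. Then $d(z)^r=\sum_{j,l}e_{jl}^r$. Changing the sign of $y_i$ cannot improve an optimal solution, so
$$y_i\sum_{j\in J}w_jy_j\le0.\tag{2}$$

Let $l\in J$. Since $y_i+y_l\in\{0,2y_i\}$, inequality (2) gives $(y_i+y_l)\sum_jw_jy_j\le0$. Taking expectations and averaging over $l\in J$, we obtain
$$h(z)\le\sum_{j\in J}w_j(e_{ij}+e_{ji})+\frac2{s-1}\sum_{j,l\in J,\ j\ne l}w_je_{jl}.\tag{3}$$

Now let $l\in L$. We have
$$D\le\frac D2(1-y_iy_l)+\sum_{j\in J}|w_j|(1-y_jy_l).$$
Indeed, if $y_l\ne y_i$, the first term equals $D$. If $y_l=y_i$, the sum is at least $D$ by (2). Hence
$$h(z)\le2De_{il}+4\sum_{j\in J}|w_j|e_{jl}.\tag{4}$$

Denote
$$U_s=\frac{s}{2+(s-2)\big(\frac2{s-1}\big)^p},\qquad V_s=\frac{s}{2+\big(\frac{s-1}2\big)^{p-1}}.$$
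Regard the right-hand sides of (3) and (4) as linear forms in the numbers $e_{jl}$, indexed by ordered pairs. The $p$-th powers of the $l_p$ norms of their coefficient vectors are at most $\|A\|_p^p/U_s$ and $2^{2p-1}\|A\|_p^p/V_s$, respectively. Since $r/p=r-1$, Hölder's inequality yields
$$\sum_{j,l\in R}e_{jl}^r\ge\Big(\frac{h(z)}{\|A\|_p}\Big)^rU_s^{r-1},\qquad
\sum_{j\in R}e_{jl}^r\ge\Big(\frac{h(z)}{\|A\|_p}\Big)^r\frac{V_s^{r-1}}{2^{r+1}}\quad(l\in L).$$
Each sum of the second kind occurs twice in $d(z)^r$. By (1),
$$\Gamma(n,p)^{-r}\ge\Big(\frac{\|A\|_p\,d(z)}{h(z)}\Big)^r\ge U_s^{r-1}+\frac{n-s}{2^r}\,V_s^{r-1}.\tag{5}$$

Next, we prove (i). Consider the triangle with unit weights on the vertices $1,2,3$. Its norm is $6^{1/p}$. Its non-optimal solutions are those with $z_1=z_2=z_3$, and each has $h(z)=8$. Changing the sign of one of these three coordinates, chosen uniformly, gives a random optimal solution. Therefore
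$$d(z)^r\le6(4/3)^r+6(n-3)(2/3)^r .$$
By (1), every triangle has relative radius at least $(1+(n-3)2^{-r})^{-1/r}$. Thus
$$\Gamma(n,p)^{-r}\le1+(n-3)2^{-r}.\tag{6}$$
We return to the extremal matrix $A$, with $p\le2$ and hence $r\ge2$. There are three cases.

*Case 1: $s=2$.* Let $J=\{j\}$. Then $\|A\|_p=2^{1/p}D$, and $y_j=-y_i$ on $P$. Hence $e_{ij}=2$, and $e_{il}+e_{jl}=2$ for $l\in L$. It follows that $d(z)^r\ge2^{r+1}+4(n-2)$. The first inequality in (5) gives $\Gamma(n,p)^{-r}\ge1+2(n-2)2^{-r}$, contradicting (6).

*Case 2: $s\ge4$.* Here $V_s\ge2s/(s+3)>1$. We claim that
$$U_s>1+(s-3)2^{-r}.\tag{7}$$
If $p\le3/2$, then $r\ge3$, and replacing the exponent $p$ by 1 gives
$$U_s\ge\frac{s(s-1)}{4s-6}=1+\frac{(s-3)(s-2)}{4s-6}\ge1+\frac{s-3}5 .$$
If $p\ge3/2$, we use the fact that $(s-2)(2/(s-1))^{3/2}$ decreases for $s\ge4$ and is less than $6/5$ at $s=4$. This gives
$$U_s>\frac{5s}{16}\ge1+\frac{s-3}4 .$$
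So (7) holds. Since $r-1\ge1$, inequalities (5) and (7) contradict (6).

*Case 3: $s=3$.* Now $U_3=V_3=1$, so (5) and (6) give the stated value of $\Gamma(n,p)$. In particular every triangle is extremal.

It remains to identify $A$. There are four cuts of $R$, counting the empty one, and any two of them differ by moving one vertex. If exactly two were optimal, that vertex would be inessential. If only one were optimal, we would have $e_{jl}=0$ for $j,l\in J$. The last sum in (3) would then vanish, and (5) would hold with $3/2$ in place of $U_3$, contradicting (6).

Thus all three cuts other than $z$ are optimal. The three row sums of $A$ on $R$ therefore all equal $h(z)/4$. So the three edge weights are equal and positive, and $A$ is a triangle.

Finally, we prove (ii). For the complete graph with weights $-1$, the optimal solutions are $\pm(1,\dots,1)^T$. If $z$ has $\kappa$ negative coordinates, then
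$$h(z)=4\kappa(n-\kappa),\qquad d(z)=2\big(2\kappa(n-\kappa)\big)^{1/r}.$$
Hence the radius is $(2(n-1))^{1/p}$ and the relative radius is $(2/n)^{1/p}$.

As $r<2$, this gives $\Gamma(n,p)^{-r}\le(n/2)^{r-1}=o(n)$. By (5), $s\to\infty$ along any sequence of extremal matrices. Consequently $U_s\sim s/2$ and $V_s^{r-1}\sim2s^{r-2}$, and (5) yields
$$\Gamma(n,p)^{-r}\ge(1-o(1))\,2^{1-r}ns^{r-2}\ge(1-o(1))(n/2)^{r-1}.$$
This proves (ii). ∎

The Euclidean case takes the following form.

**Corollary 1.** *Let $w\ne0$ be a vector of real edge weights of the complete graph on $n\ge3$ vertices. Some perturbation of Euclidean norm at most $2\|w\|_2/\sqrt{n+1}$ turns a non-maximum cut into a maximum cut. A perturbation of strictly smaller norm suffices if and only if $w$ is not a triangle.*

## 4 A bound for the multicriteria problem

From now on $X=\{0,1\}^n$.

**Theorem 2.** *For any $m\in\mathbf N$, $1<p<\infty$ and $q\in[1,\infty]$, a non-trivial problem $Z_m(A)$ with $s$ essential indices satisfies*
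$$\rho(A)\le76\,\min\Big\{1,\frac ms\Big\}^{1/p^2}\Big(\frac mn\Big)^{\theta}\|A\|_{pq}.$$

**Proof.** Symmetrizing the matrices $A_k$ preserves the radius and does not increase the norm, so we assume them symmetric. Put $\nu=\max\{s,m\}$ and $\eta=(\nu/n)^\theta$.

Choose $i\in R$ so that the $l_p$ norm $\alpha_k$ of the $i$-th row of $A_k$ satisfies
$$\alpha_k\le(m/\nu)^{1/p}\|A_k\|_p,\qquad k\in N_m.\tag{8}$$
If $s\le m$, any $i\in R$ will do. Otherwise, use the fact that $\sum_k\alpha_k^p/\|A_k\|_p^p$, with zero matrices omitted, has average at most $m/s$ over $i\in R$.

Take $x\in P$ and $z\notin P$ differing only in coordinate $i$. Their common coordinates in $L$ may be chosen freely. For $y\in X$, let $y'$ be obtained from $y$ by setting coordinate $i$ to $x_i$. Then $z'=x$ and
$$\delta_k(y):=f_k(y)-f_k(y')=(y_i-x_i)D_k(y),\qquad D_k(y)=a_{iik}+2\sum_{j\ne i}a_{ijk}y_j .$$

It suffices to construct matrices $B_k$ such that
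$$\|B_k\|_p\le76\,\eta\alpha_k,\qquad y^TB_ky-z^TB_kz\ge\delta_k(z)-\delta_k(y)\quad(y\in X).\tag{9}$$
Indeed, add $\varepsilon\operatorname{diag}(1-2z_1,\dots,1-2z_n)$, $\varepsilon>0$, to every $B_k$. The perturbed criteria $F_k$ then satisfy
$$F_k(y)-F_k(z)>f_k(y')-f_k(x),\qquad y\ne z,\ k\in N_m.$$
If $y$ dominated $z$ in the perturbed problem, then $y'$ would dominate $x$ in the original one. So $z$ becomes efficient. Letting $\varepsilon\to0$ and using (8) and $1/p=\theta+1/p^2$, we get the assertion.

We prove (9) in two cases.

*Case 1: $\eta\ge1/8$.* The function $y_iD_k(y)$ is represented by the $i$-th row and column of $A_k$. Up to a constant, $x_iD_k(y)$ is represented by a diagonal matrix. Each of these matrices has norm at most $2\alpha_k$. Hence $-\delta_k$ is represented, up to a constant, by a matrix $B_k$ of norm at most $4\alpha_k\le32\eta\alpha_k$.

*Case 2: $\eta<1/8$.* Here we spread a linear perturbation over many inessential variables. Put $t=|L|$ and $\kappa=\lceil n\eta^p\rceil$. Since $\nu/n\le\eta^p<1/8$, we have
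$$t>7n/8,\qquad m\le\kappa\le2n\eta^p,\qquad2\kappa<t .$$
Consider the polytope
$$\Big\{\xi\in[0,1]^L:\ \sum_{j\in L}|a_{ijk}|\xi_j\le2\kappa t^{-1/p}\alpha_k,\ k\in N_m\Big\}.$$
By Hölder's inequality it contains the point with all coordinates $2\kappa/t$. We apply the usual rounding by a basic solution (cf. [12]). A vertex maximizing $\sum_j\xi_j$ has coordinate sum at least $2\kappa$ and at most $m$ fractional coordinates. So at least $\kappa$ of its coordinates equal 1. Let $T$ consist of $\kappa$ such indices. Set $x_j=z_j=1$ on $T$ and $x_j=z_j=0$ on $L\setminus T$.

Fix $k$. If $\alpha_k=0$, take $B_k=0$, so assume $\alpha_k>0$. Since $(\nu/\kappa)^{1/r}\le\eta$ and $2(\kappa/t)^{1/p}\le5\eta$, we have $\eta\kappa^{1/r}\ge1$ and
$$\sigma:=\sum_{j\in R\cup T}|a_{ijk}|\le\big(\nu^{1/r}+2\kappa t^{-1/p}\big)\alpha_k\le6\eta\alpha_k\kappa^{1/r}.$$

On the cube, the non-negative function
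$$\ell(y)=|D_k(z)|\,|y_i-z_i|+2\sum_{j\ne i}|a_{ijk}|\,|y_j-z_j|$$
is affine, say $\ell(y)=c^Ty+c_0$. Considering $y_i=x_i$ and $y_i=z_i$ separately, we see that $\ell(y)\ge\delta_k(z)-\delta_k(y)$. As $|D_k(z)|\le2\sigma$,
$$\|c\|_p+|c_0|\le6\sigma+2\alpha_k\le M:=38\eta\alpha_k\kappa^{1/r}.$$

Put $\tau(y)=\kappa^{-1}\sum_{j\in T}y_j$ and $\lambda=M\kappa^{1/r}$, and define
$$g=\tau\ell+\frac\lambda2(1-\tau^2)+\frac{\ell^2}{2\lambda}.$$
Then $g(z)=0$. Since $1-\tau^2\ge(1-\tau)^2$, we also have
$$g-\ell\ge\frac{(\lambda(1-\tau)-\ell)^2}{2\lambda}\ge0 .$$

Up to a constant, a product $(c^Ty+c_0)(b^Ty+b_0)$ is represented on the cube by the matrix $cb^T+\operatorname{diag}(c_0b+b_0c)$. Its norm is at most $(\|c\|_p+|c_0|)(\|b\|_p+|b_0|)$. The coefficient vector of $\tau$ has norm $\kappa^{-1/r}$. So $g$ is represented, up to a constant, by a matrix $B_k$ with
$$\|B_k\|_p\le M\kappa^{-1/r}+\frac\lambda2\kappa^{-2/r}+\frac{M^2}{2\lambda}=2M\kappa^{-1/r}=76\eta\alpha_k .$$
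This gives (9). ∎

## 5 Extremal instances in Boolean variables

The *star* $S(a,b)$ is the symmetric matrix with $a_{11}=a$, with $a_{1j}=a_{j1}=b$ for $j\ge2$, and with zeros elsewhere. Its criterion is
$$f(x)=x_1\big(a+2b(x_2+\dots+x_n)\big).$$
Denote $\gamma_p=(p/2)^\theta\,r^{1/r^2}$.

**Theorem 3.** *For every $1<p<\infty$ there is $n_0(p)$ such that, for $n\ge n_0(p)$, the scalar problem on $\{0,1\}^n$ has exactly one extremal matrix, up to a positive factor and a renumbering of the variables. This matrix is a star with $a,b>0$, and*
$$\Lambda(n,p)=\max_{\substack{a,b>0\\ a^p+2(n-1)b^p=1}}\ \min_{\kappa\in\{0,\dots,n-1\}}\frac{a+2b\kappa}{(1+2\kappa)^{1/r}}.$$
*Moreover, $\Lambda(n,p)\sim\gamma_pn^{-\theta}$ as $n\to\infty$. In particular, $\Lambda(n,2)\sim(2/n)^{1/4}$.*

**Proof.** We use the weighted inequality of arithmetic and geometric means,
$$\mu_1+\mu_2\ge(p\mu_1)^{1/p}(r\mu_2)^{1/r},\qquad\mu_1,\mu_2\ge0,\tag{10}$$
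which is an equality when $p\mu_1=r\mu_2$.

First, we compute the radius of a star whose optimal set is $\{x:x_1=0\}$. This includes all stars with $a>0$ and $b\ge0$. Let $z$ have $z_1=1$ and $\kappa$ further ones. For $y\in P$, the first row and column of $yy^T$ vanish. If $y$ differs from $z$ only in the first coordinate, all other elements of $yy^T$ and $zz^T$ agree. So $d(z)=(1+2\kappa)^{1/r}$, and
$$\rho(S(a,b))=\min_{\kappa\in\{0,\dots,n-1\}}\frac{a+2b\kappa}{(1+2\kappa)^{1/r}}.\tag{11}$$
Take $a=p^{-1/p}$ and $b=(2r(n-1))^{-1/p}$, so that the norm is 1. For large $n$ we have $a>b$. Applying (10) to $(a-b)+b(1+2\kappa)$, we get
$$\Lambda(n,p)\ge(p(a-b))^{1/p}(rb)^{1/r}=(\gamma_p+o(1))n^{-\theta}.\tag{12}$$

Next, we show that for large $n$ the optimal set of every extremal matrix has the form $\{x:x_i=0\}$. Suppose that for infinitely many $n$ some extremal matrix of norm 1 violates this. By (12) and Theorem 2, the numbers $s$ are bounded. Renumbering and passing to a subsequence, we may assume that $R=N_s$ and $P=Q\times\{0,1\}^{n-s}$, with $s$ and $Q$ fixed.

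Write $x=(u,v)$ with $u\in\{0,1\}^s$, and let $\kappa$ be the number of ones in $v$. By Lemma 2,
$$f(u,v)=u^TCu+\kappa(n-s)^{-1/p}\ell(u)+\omega\kappa(\kappa-1),\qquad\ell(u)=\beta_0+2\beta^Tu,\tag{13}$$
where $C=[c_{ij}]$ is symmetric. Since $f$ is constant on $P$, we have $\omega=0$, and $\ell=0$ on $Q$. The normalization reads
$$K^p+M^p=1,\qquad K=\|C\|_p,\quad M=\big(|\beta_0|^p+2\|\beta\|_p^p\big)^{1/p}.\tag{14}$$
Pass to a subsequence on which $C$, $\beta_0$ and $\beta$ converge. Until we reach a contradiction, $C,\beta_0,\beta,\ell,K,M$ refer to the limits. Let $H(u)$ be $u^TCu$ minus its common value on $Q$.

Fix $u\notin Q$ and $\xi>0$. Let $\Delta(u)>0$ be the $l_r$ distance from $u$ to the convex hull of $Q$. Take $z=(u,v)$, where the ones of $v$ occupy a set $T$ of size $\kappa=\lfloor\xi n^{1/p}\rfloor$. Let the random vector $y\in P$ attain $d(z)$, let $y_R$ be its restriction to $R$, and put $\tau=\kappa^{-1}\sum_{j\in T}y_j$.

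The elements of $zz^T-\mathbb E\,yy^T$ have mean $1-\mathbb E\tau^2$ on $T\times T$. For $i\in R$, they have mean $u_i-\mathbb E\,\tau y_i$ on $\{i\}\times T$ and on $T\times\{i\}$. By convexity,
$$\mathbb E(1-\tau)\le1-\mathbb E\tau^2\le\kappa^{-2/r}d(z),\qquad\|u-\mathbb E\,\tau y_R\|_r\le(2\kappa)^{-1/r}d(z).$$
Consequently,
$$\Delta(u)\le\|u-\mathbb E\,y_R\|_r\le\big((2\kappa)^{-1/r}+s\kappa^{-2/r}\big)d(z).$$
We substitute this into $h(z)\ge\Lambda(n,p)\,d(z)$, use (12) and (13), and let $n\to\infty$. The result is
$$H(u)+\xi\ell(u)\ge\gamma_p(2\xi)^{1/r}\Delta(u),\qquad u\notin Q,\ \xi>0.\tag{15}$$

Letting $\xi\to0$ and $\xi\to\infty$ shows that $H(u)>0$ and $\ell(u)>0$ for $u\notin Q$. Thus $Q$ is the set of minimizers of an affine function on $\{0,1\}^s$, so it is a subcube. Every index in $R$ is essential, so $Q$ consists of one point $u^0$.

Let $u^i$ differ from $u^0$ only in coordinate $i$. Put $a_i=H(u^i)>0$ and $b_i=|\beta_i|=\ell(u^i)/2>0$. We have $\Delta(u^i)=1$. Choosing $\xi$ in (15) so that $pa_i=2r\xi b_i$, we obtain
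$$(pa_i)^{1/p}(rb_i)^{1/r}\ge\gamma_p .$$
Together with (10) applied to (14), this gives
$$a_i^{1/p}\big(2^{1/p}b_i\big)^{1/r}\ge p^{-1/p^2}r^{-\theta}\ge K^{1/p}M^{1/r},\qquad i\in R.\tag{16}$$
Our assumption leaves two cases.

*Case 1: $u^0=0$ and $s\ge2$.* Then $0<a_1=c_{11}\le K$ and $2^{1/p}b_1<M$, which contradicts (16).

*Case 2: $u^0\ne0$.* Let $I=\{i:u_i^0=1\}$ and $w=|I|$. Let $\bar a$ and $\bar b$ be the means of $a_i$ and $b_i$ over $I$. For $i\in I$ we have $\beta_i=-b_i$, so $\ell(u^0)=0$ gives $\beta_0=2w\bar b$. Therefore
$$M^p\ge(2w\bar b)^p+2w\bar b^{\,p}>4w\bar b^{\,p},\qquad\text{that is,}\qquad2^{1/p}\bar b<(2w)^{-1/p}M.$$
Also $a_i=-c_{ii}-2\sum_{j\in I\setminus\{i\}}c_{ij}$ for $i\in I$. If $w\ge2$, it follows that
$$\bar a\le\frac2w\sum_{i,j\in I}|c_{ij}|\le\frac2w\,w^{2/r}K\le(2w)^{1/r}K .$$
The last bound also holds for $w=1$, since then $\bar a\le K$. By Hölder's inequality, the mean over $I$ of the left-hand side of (16) is at most
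$$\bar a^{1/p}\big(2^{1/p}\bar b\big)^{1/r}<K^{1/p}M^{1/r}.$$
This contradicts (16).

So, for large $n$, an extremal matrix of norm 1 has optimal set $\{x:x_1=0\}$ after renumbering. By Lemma 2 it is unique. Representation (13) with $s=1$ and $\ell(0)=0$ shows that it is a star with $a>0$. If $b\le0$, then (11) gives a radius of at most $(2n-1)^{-1/r}=o(n^{-\theta})$, contrary to (12). Hence $b>0$, and (11) gives the formula for $\Lambda(n,p)$.

Finally, for a star of norm 1, Hölder's inequality gives
$$a+2b\kappa\le\big(1+2\kappa^r(n-1)^{1-r}\big)^{1/r}.$$
Taking $\kappa=\lfloor(p/(2r))^{1/r}n^{1/p}\rfloor$ in (11), we get
$$\Lambda(n,p)\le(1+o(1))\Big(\frac p{2\kappa}\Big)^{1/r}=(\gamma_p+o(1))n^{-\theta}.$$
Together with (12), this proves the theorem. ∎

Thus the two equivalent forms of the scalar problem admit different orders of Euclidean stability: $n^{-1/4}$ in Boolean variables and $n^{-1/2}$ for cuts.

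The restriction $1<p<\infty$ is needed for the decay in Theorems 2 and 3. Formula (11) also holds for $p=1$ and $p=\infty$, where the stars $S(1,0)$ and $S(1,1)$, respectively, have relative radius 1.

The first consequence for several criteria is that a fixed number of them does not change the order.

**Corollary 2.** *For fixed $m\in\mathbf N$, $1<p<\infty$ and $q\in[1,\infty]$, as $n\to\infty$,*
$$(\gamma_p-o(1))\,m^{-1/q}n^{-\theta}\le\Lambda_m(n,p,q)\le76\,m^\theta n^{-\theta}.$$

**Proof.** The upper bound follows from Theorem 2. For the lower bound, let every $A_k$ be the extremal star of norm 1. Then $\|A\|_{pq}=m^{1/q}$ and $P=\{x:x_1=0\}$. Suppose $\|B\|_{pq}<\Lambda(n,p)$. By (11) and Hölder's inequality, changing $z_1$ from 1 to 0 strictly improves every perturbed criterion. So $\rho(A)\ge\Lambda(n,p)$. ∎

The second shows how many criteria are needed for a relative radius that does not decay with the dimension.

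**Corollary 3.** *For $m,n\ge2$ and $1<p<\infty$,*
$$\Big(1+2\Big\lceil\frac{n-1}{m-1}\Big\rceil\Big)^{-1/p}\le\Lambda_m(n,p,\infty)\le76\Big(\frac mn\Big)^\theta .$$
*Hence, for fixed $p$ and $m=m(n)$, the numbers $\Lambda_m(n,p,\infty)$ stay bounded away from zero if and only if $m/n$ does.*

**Proof.** Only the lower bound needs proof. Partition $\{2,\dots,n\}$ into sets $I_1,\dots,I_{m-1}$, possibly empty, of size at most $b=\lceil(n-1)/(m-1)\rceil$. Put
$$f_k(x)=x_1\Big(1-2\sum_{j\in I_k}x_j\Big)\quad(k<m),\qquad f_m(x)=x_1\Big(1+\frac2n\sum_{j\ge2}x_j\Big).$$
The symmetric matrices of these criteria satisfy $\|A\|_{p\infty}\le(1+2b)^{1/p}$.

Solutions with $x_1=0$ have all criteria equal to zero. They are efficient, because $f_m>0$ whenever $x_1=1$. Solutions with $x_1=1$ do not dominate one another, because $f_1+\dots+f_{m-1}+nf_m$ is constant on them. Each of them except $z=(1,0,\dots,0)^T$ has a negative criterion, and is therefore efficient.

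Thus $z$ is the only inefficient solution. It remains dominated by the zero vector as long as all elements $a_{11k}$ remain positive. Hence $\rho(A)\ge1$. ∎

## References

[1] Sotskov Yu.N., Leontev V.K., Gordeev E.N. *Some concepts of stability analysis in combinatorial optimization*, Discrete Applied Mathematics, 1995, **58**, 169–190.

[2] Emelichev V.A., Podkopaev D.P. *Quantitative stability analysis for vector problems of 0-1 programming*, Discrete Optimization, 2010, **7**, No. 1–2, 48–63.

[3] Emelichev V.A., Nikulin Y.V. *Aspects of stability for multicriteria quadratic problems of Boolean programming*, TUCS Technical Report No. 1188, 2017; Bul. Acad. Ştiinţe Repub. Mold. Mat., 2018, No. 2, 30–40.

[4] Emelichev V.A., Nikulin Y.V. *Stability measures for multicriteria quadratic Boolean programming problem of finding extremum solutions*, Trudy Instituta Matematiki, 2017, **25**, No. 2, 82–90.

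[5] Emelichev V.A., Kuzmin K.G. *Stability analysis of the efficient solution to a vector problem of a maximum cut*, Diskretn. Anal. Issled. Oper., 2013, **20**, No. 4, 27–35.

[6] Kuzmin K.G. *A united approach to finding the stability radii in a multicriteria problem of a maximum cut*, Diskretn. Anal. Issled. Oper., 2015, **22**, No. 5, 30–51.

[7] Friedlander M.P. *Smoothed analysis of stability radii over 0/1 polytopes*, arXiv:2611.01584, 2026.

[8] Fukushima-Kimura B.H., Sakai A., Toyokawa H., Ueda Y. *Stability of energy landscape for Ising models*, arXiv:2105.00449, 2021.

[9] Bilu Y., Linial N. *Are stable instances easy?*, Combinatorics, Probability and Computing, 2012, **21**, 643–660.

[10] Deza M.M., Laurent M. *Geometry of Cuts and Metrics*. Springer, Berlin, 1997.

[11] Burke J.V., Ferris M.C. *Weak sharp minima in mathematical programming*, SIAM Journal on Control and Optimization, 1993, **31**, 1340–1359.

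[12] Beck J., Fiala T. *"Integer-making" theorems*, Discrete Applied Mathematics, 1981, **3**, 1–8.
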